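# Scalability limits of vehicular admission control in urban traffic networks with route-following vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicular admission control (VAC) limits congestion by holding vehicles at their origins. If every region of a city splits its outflow in constant proportions, locally designed density feedback is known to stabilize networks of any size. This paper determines what remains of that guarantee when vehicles follow routes. We consider operating points at which speed strictly decreases with density, and smooth finite-dimensional density feedback with nonzero steady-state gain. We prove that a decentralized scheme that is exponentially stable on every network of identical regions exists if and only if more than half of a region's flow originates in that region. Below one half, every such scheme is unstable on all large toroidal grids for some shortest-path routing, even if regions share their densities over a fixed distance. For uncongested heterogeneous networks whose routes visit at most $m$ regions, the largest normalized gain that guarantees stability is asymptotic to $4/m$. Finally, feedback from the number of an origin's own vehicles still en route makes every uncongested equilibrium locally exponentially stable, on every network and at every gain.

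## I. Introduction

A city loses throughput when it holds too many vehicles. The *macroscopic fundamental diagram* (MFD) expresses this as a relation between the number of vehicles in a region and the region's outflow [2], [3]. It underlies perimeter control [4], which meters transfers between regions, and *vehicular admission control* (VAC) [1], [6], which meters departures.

A VAC design is most useful when each region can tune it locally and keep it as the network changes. Ramp, Kasis and Timotheou [1] obtained such a design from passivity. They proved local asymptotic stability on any connected network, provided that each region applies sufficiently strong passive feedback to its own density. Their model has constant split ratios, so a vehicle's next move does not depend on its past. They list state-dependent splits as future work.

Vehicles with destinations produce state-dependent splits even if nobody reroutes. Multi-region models therefore commonly track vehicles by destination or route, and share each region's outflow in proportion to its contents [4]–[6]. Less is known about the stability of these models. Two-region perimeter control is analysed in [7]. Sufficient conditions for bounded trajectories under exogenous inflows are given in [8]. Local stability under constant inflows is proved in [9] for a model whose commodities do not interact in free flow. These works leave open whether scalable admission *feedback* exists.

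Several ideas used here come from other areas. Loss of stability with network size was established for consensus in [10], and oscillations of flow control in queueing networks were constructed in [11]. Steady-state determinant tests for integral control are classical [12]. Internet congestion control scales gains by the number of bottlenecks on a route [13]. Theorem 4 adapts the entropy method of Bramson [14] and of Anselmi, D'Auria and Walton [15]. Its admission law is a fluid form of the population-dependent arrivals in [16].

**Contributions.** Let $\alpha$ be the fraction of a region's equilibrium flow that is admitted in that region. For the model with routes we prove the following.

1. *A threshold at one half.* Suppose that speed strictly decreases with density at the operating point. Among smooth decentralized density schemes with nonzero steady-state gain, a scalable one exists exactly when $\alpha>1/2$. For $\alpha<1/2$, sharing densities over a fixed distance does not help. To our knowledge, this is the first impossibility theorem for scalable VAC in this model.
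2. *A sharp gain limit.* For uncongested equilibria and routes of at most $m$ regions, a local upper bound on the gain guarantees stability. It is optimal to leading order, including the constant.
3. *A measurement that scales.* Feedback from each origin's unfinished trips is stable at any gain at every uncongested equilibrium. If some regions are at capacity and none is beyond it, strictly decreasing feedback of this kind is exponentially stabilizing whenever any smooth admission controller is.

The effect of routes is already visible with four regions. There, the gain condition of [1] makes every equilibrium unstable under smooth, internally exponentially stable schemes, with or without an added integrator.

**Paper structure.** Section II gives the model and the problem. Section III defines the equilibria and the schemes. Section IV states the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

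**Notation.** A star marks an equilibrium value, $\delta$ a deviation from it, and a bar a complex conjugate. The imaginary unit is $\mathrm j$, and $\|G\|_\infty=\sup_\omega|G(\mathrm j\omega)|$. Exponential stability is local. For a $C^1$ system it is equivalent to a Hurwitz Jacobian, and an eigenvalue with positive real part implies instability [17, Ch. 4].

## II. Problem Formulation

### A. Model description

The network has finitely many regions. Region $i$ holds $n_i$ vehicles, which is its density times its length, and has total outflow $g_i(n_i)$. Any modelling uncertainty is included in $g_i$.

**Assumption 1.** Each $g_i:[0,n_i^J]\to\mathbb R_+$ is concave, has Lipschitz constant $v_i$, vanishes at $0$, and is positive on $(0,n_i^J)$. It is $C^1$ near the equilibrium under study.

A *route* $r=(r_1,\dots,r_{m_r})$ is a sequence of distinct regions, each adjacent to the next. Every region lies on some route. An *origin* is a region where a route starts. Origin $o$ admits vehicles at rate $u_o$ and assigns a fixed fraction $p_r>0$ to each of its routes, with the fractions summing to one. Other regions have $u_i=0$.

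Let $n_{r,k}$ count the vehicles of route $r$ in region $r_k$. Thus $n_i$ is the sum of $n_{r,k}$ over the pairs with $r_k=i$.

**Traffic Model 1.** Under Assumption 1, for $1\le k\le m_r$ and $i=r_k$,

$$
\dot n_{r,k}=h_{r,k-1}-h_{r,k},\qquad h_{r,k}=\frac{n_{r,k}}{n_i}\,g_i(n_i),\qquad h_{r,0}=p_ru_{r_1}. \tag{1}
$$

Summing over a region gives

$$
\dot n_i=-g_i(n_i)+\sum_l w_{li}\,g_l(n_l)+u_i, \tag{2}
$$

where $w_{li}$ is the current fraction of the vehicles in $l$ whose next region is $i$. The model of [1] is (2) with these fractions held constant.

### B. Problem Statement

**Problem 1.** For Traffic Model 1, decide whether there are VAC schemes that:

1. respond to a persistent change of density,
2. use only local measurements and local design data,
3. are stable for every network and every routing.

When there are none, determine how much gain is admissible and which other measurement restores scalability.

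The first requirement excludes constant admission, which cannot react to an overestimated MFD.

## III. Vehicular admission control schemes

### A. Equilibrium points

Let $D_{io}$ be the fraction of trips from origin $o$ that visit region $i$. An *equilibrium* consists of rates $u_o^*>0$ and accumulations $n_i^*\in(0,n_i^J)$ with

$$
g_i^*:=g_i(n_i^*)=\sum_oD_{io}u_o^* .
$$

Controllers are always assumed to be at rest at these values. Write $g_i'=g_i'(n_i^*)$ and define

$$
f_r=p_ru_{r_1}^*,\qquad \tau_i=\frac{n_i^*}{g_i^*},\qquad \alpha_i=\frac{u_i^*}{g_i^*},\qquad e_i=\tau_ig_i',\qquad \sigma_i=1-e_i .
$$

Then $n_{r,k}^*=\tau_{r_k}f_r$. The equilibrium is *uncongested* if all $g_i'>0$. Concavity gives $\sigma_i\ge0$. The inequality $\sigma_i>0$ says that speed, which is proportional to $g_i(n)/n$, has a negative derivative at $n_i^*$.

Introduce the relative deviations

$$
x_i=\delta n_i/n_i^*,\qquad d_{r,k}=\delta n_{r,k}/n_{r,k}^*,\qquad q_{r,k}=\delta h_{r,k}/f_r .
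$$

In particular $q_{r,0}=\delta u_{r_1}/u_{r_1}^*$. Let $\langle\cdot\rangle_i$ denote the average over the pairs $(r,k)$ with $r_k=i$, with weights $f_r/g_i^*$. The linearization of (1) is

$$
\tau_i\dot d_{r,k}=q_{r,k-1}-q_{r,k},\qquad q_{r,k}=d_{r,k}-\sigma_ix_i,\qquad x_i=\langle d\rangle_i\qquad(i=r_k). \tag{3}
$$

**Lemma 1.** *Let $\operatorname{Re}s\ge0$. Amplitudes $(x,q)$ define a solution of (3) proportional to $e^{st}$ if and only if*

$$
(1+s\tau_i)q_{r,k}=q_{r,k-1}-s\tau_i\sigma_ix_i\qquad(i=r_k) \tag{4}
$$

*and every region satisfies one, and hence both, of*

$$
\langle q_{r,k}\rangle_i=e_ix_i,\qquad \langle q_{r,k-1}\rangle_i=(s\tau_i+e_i)x_i . \tag{5}
$$

*Proof.* Eliminating $d$ from (3) gives (4) and the first equation of (5). Averaging (4) shows that the two equations of (5) are equivalent. ∎

### B. Density schemes

A *decentralized density scheme* is a finite-dimensional $C^1$ system

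$$
\dot z_i=\chi_i(z_i,n_i),\qquad u_i=y_i(z_i,n_i), \tag{6}
$$

possibly without a state. Let $A_i=\partial\chi_i/\partial z_i$ at equilibrium, and write the linearized scheme as $\delta u_i=-G_i(s)\delta n_i$.

On the toroidal grid $\mathbb Z_M^2$ we also allow *finite-range* schemes. These have the form (6), but read $(n_{i+l})_{l\in\mathcal L}$ for a fixed finite set $\mathcal L\subset\mathbb Z^2$. When all regions use the same scheme, its linearization is

$$
\delta u_i=-\sum_{l\in\mathcal L}\frac{b_l(s)}{a(s)}\,\delta n_{i+l},\qquad a(s)=\det(sI-A), \tag{7}
$$

with real polynomials $b_l$. Put $b=\sum_lb_l$. The decentralized case is $\mathcal L=\{0\}$.

**Definition 1.** The scheme is *regulating* if $b(0)\ne0$. It has *integral action* if, in addition, $a(0)=0$.

A regulating scheme thus has a nonzero, possibly infinite, steady-state gain against a uniform change of density. Neither passivity nor internal stability is required.

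**Definition 2.** Fix a region type $(g,n^*,u^*)$. A decentralized density scheme is *scalable* for this type if the equilibrium is exponentially stable in every network whose regions all have this type and all use this scheme.

This asks for stability on homogeneous networks only, which strengthens the negative result below. The positive results allow heterogeneous networks.

### C. Trip-count schemes

The number of unfinished trips from origin $o$ is $N_o=\sum_{r:r_1=o}\sum_kn_{r,k}$. A *trip-count scheme* is

$$
u_o=\phi_o(N_o), \tag{8}
$$

where $\phi_o:\mathbb R_+\to(0,\infty)$ is $C^1$ and nonincreasing. To measure $N_o$, the origin needs one message from each vehicle when its trip ends. It needs no information about the other origins' vehicles.

## IV. Traffic Network Stability

The main result is the following obstruction.

**Theorem 1.** *Fix a region type with $0<\alpha<1$ and $\sigma>0$, and a regulating density scheme of finite range. Suppose that $\alpha<1/2$, or that the scheme has no integral action. Then for every sufficiently large $M$ there is a routing on $\mathbb Z_M^2$ such that:*

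1. *every route is a shortest path;*
2. *every region has the given type, and at equilibrium sends the fraction $(1-\alpha)/2$ of its outflow east and the same fraction north;*
3. *when every region uses the scheme, the closed-loop Jacobian has an eigenvalue with positive real part.*

*Proof.* See Appendix A. ∎

**Remark 1.** The equilibrium splits in Theorem 1 do not depend on the scheme. Exact knowledge of the MFDs, the operating point and the split ratios therefore does not avoid the obstruction. In the construction, a vehicle's position and destination determine its next region, so the theorem also applies to models that track vehicles by destination.

The case left by Theorem 1 with $\alpha>1/2$ has an explicit solution.

**Theorem 2.** *Consider any network and any equilibrium, congested or not, with $\alpha_i>1/2$ in every region. The proportional-integral schemes*

$$
u_i=z_i-\eta_i(n_i-n_i^*),\qquad \dot z_i=-\eta_iv_i(n_i-n_i^*),\qquad \eta_i\ge\frac{4v_i}{2\alpha_i-1}, \tag{9}
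$$

*make it exponentially stable.*

*Proof.* See Appendix B. ∎

The gains in (9) require only a Lipschitz bound on the local MFD and a lower bound on $\alpha_i$.

**Corollary 1.** *For a region type with $0<\alpha<1$ and $\sigma>0$, a scalable regulating density scheme exists if and only if $\alpha>1/2$. Every such scheme has integral action.*

*Proof.* By Theorems 1 and 2, only integral action at $\alpha=1/2$ remains to be excluded. Take two regions with routes $(1,2)$ and $(2,1)$. Let $\delta z_1=-\delta z_2$ be a nonzero null vector of $A$, and put $d_{r,k}=q_{r,0}$. The two routes carry opposite deviations, so $x_1=x_2=0$. This is a stationary solution of the linearization, so the Jacobian is singular. ∎

**Remark 2.** The mean number of regions visited per trip is $\sum_ig_i^*/\sum_iu_i^*$. Hence $\alpha_i>1/2$ can hold everywhere only if the average trip visits fewer than two regions.

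When route lengths are bounded, sufficiently weak feedback is safe. The next theorem determines the limit.

**Theorem 3.** *Consider an uncongested equilibrium of a network whose routes visit at most $m$ regions. Let each origin use a scheme (6) with $A_i$ Hurwitz and*

$$
\|G_i\|_\infty\le\gamma\,g_i'\sqrt{\alpha_i}. \tag{10}
$$

1. *If $\gamma<4/(m+4\sqrt m)$, the equilibrium is exponentially stable.*
2. *There is an absolute constant $C_0$ such that, for all large $m$ and $\gamma=4/m+C_0m^{-3/2}$, some such network is unstable. It can be chosen with proportional schemes and shortest-path routes.*

*Proof.* See Appendix C. ∎

Given $m$, condition (10) can be checked region by region, like the condition in [1]. It bounds the gain from above, whereas the condition in [1] bounds it from below.

Trip-count schemes have no such limit. To state the result, let $\pi_{r,k}=n_{r,k}/n_{r_k}$ and

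$$
V=\sum_{r,k}n_{r,k}\log\frac{\pi_{r,k}}{\pi_{r,k}^*}+\sum_i\int_{n_i^*}^{n_i}\log\frac{g_i(\xi)}{g_i^*}\,d\xi-\sum_o\int_{N_o^*}^{N_o}\log\frac{\phi_o(\xi)}{u_o^*}\,d\xi . \tag{11}
$$

For an uncongested equilibrium, put $\hat n_i=\sup\{\xi:g_i(\xi)>g_i^*\}$ and

$$
\Omega=\{n: n_{r,k}>0,\ n_i<\hat n_i\text{ for all }r,k,i\},\qquad B=\min_i\int_{n_i^*}^{\hat n_i}\log\frac{g_i(\xi)}{g_i^*}\,d\xi .
$$

**Theorem 4.** *Consider any network under trip-count schemes.*

1. *Every uncongested equilibrium is exponentially stable. It is the only equilibrium in $\Omega$, and it attracts every solution that starts in $\Omega$ with $V<B$.*
2. *Suppose that $g_i'\ge0$ for all regions and $\phi_o'(N_o^*)<0$ for all origins. If the rows of $D$ indexed by $\mathcal C=\{i:g_i'=0\}$ are linearly independent, the equilibrium is exponentially stable. If they are dependent, no finite-dimensional $C^1$ admission controller makes it exponentially stable, even with access to the full state.*

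*Proof.* See Appendix D. ∎

**Remark 3.** Slower trips raise $N_o$ and so reduce admissions. A trip-count scheme therefore reacts to congestion, but it does not hold each density at a set-point. Constant admission is the special case $\phi_o'=0$. Consequently, at uncongested equilibria, the instabilities in this paper are caused by the density feedback itself.

## V. Examples

### A. A city with four regions

Number the cells of a $2\times2$ grid cyclically. Let every vehicle drive to the diagonally opposite cell, crossing vertically first. The routes are

$$
(1,2,3),\qquad(2,1,4),\qquad(3,4,1),\qquad(4,3,2). \tag{12}
$$

**Proposition 1.** *Consider the routes (12), any MFDs satisfying Assumption 1, and any equilibrium. Suppose that each region uses a scheme (6) such that $A_i$ has no positive real eigenvalue and $\lim_{s\downarrow0}G_i(s)>|g_i'|$, where the limit may be $+\infty$. Then the equilibrium is unstable.*

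*Proof.* See Appendix E. ∎

Theorem 1 of [1] requires an input passivity index larger than the Lipschitz constant of the MFD. For a $C^1$ scheme with $A_i$ Hurwitz, the passivity inequality evaluated at nearby steady states shows that $G_i(0)$ is at least that index. A parallel integrator makes the limit infinite. Proposition 1 therefore applies to all these schemes. This does not contradict [1], whose theorem concerns constant splits.

For instance, take identical triangular MFDs in free flow, with $g'=v=1/\tau$, and equal admissions. The equilibrium splits are all $1/3$, and [1] certifies every proportional gain $\eta>5v/3$. With the routes (12), the mode $x=(1,-1,-1,1)$ satisfies

$$
\lambda^3+\eta\tau(\lambda^2-\lambda-1)=0,\qquad\lambda=1+s\tau .
$$

For $\eta=2v$ there is a root $s\approx0.17/\tau$. A small imbalance between the two halves of the city doubles in about four region-crossing times.

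### B. Exactly constant speed

The hypothesis $\sigma>0$ cannot be dropped from Theorem 1. Suppose that all $\sigma_i=0$, and consider a mode with $\operatorname{Re}s\ge0$. Put $Q=\max_r|q_{r,0}|$. Then (4) gives $|q_{r,k}|\le Q$, and (5) gives $|x_i|\le Q$. If each origin has $A_i$ Hurwitz and $\|G_i\|_\infty<\alpha_i/\tau_i$, this forces $Q=0$, so the network is stable for all routes. By Theorem 1, this guarantee for regulating schemes is lost under any change of the MFD, however small, that makes $\sigma$ positive.

## VI. Conclusions

When vehicles follow routes and speed falls with density, scalable regulating density feedback exists exactly when local admissions form the majority of regional flow. At uncongested equilibria with routes of at most $m$ regions, the normalized gain that guarantees stability is asymptotic to $4/m$. Counting unfinished trips removes this limit.

The results concern fixed route fractions and local stability, together with the region of attraction in Theorem 4. Rerouting, boundary capacities and queues of waiting demand are not treated.

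## Appendix A: Proof of Theorem 1

Put $\beta=1-\alpha$. The idea is that the shape of a shortest path can prescribe the phase at which a vehicle meets a long density wave. We use Hurwitz's theorem in the following form: if analytic functions converge locally uniformly on $\operatorname{Re}S>0$ to a function that has a zero there and is not identically zero, then all but finitely many of them have a zero there.

**Step 1: routes.** Fix a Lipschitz function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$, to be chosen later. Let $H>0$ be a Lipschitz constant of $\tilde\varphi(t)=\varphi(t)-t\varphi(1)$. With $m=2\lfloor\sqrt M/2\rfloor$, define

$$
P_k=(k-y_k,\,y_k),\qquad y_k=\Big\lfloor\frac k2+\frac{m}{2H}\tilde\varphi(k/m)\Big\rfloor,\qquad0\le k\le m .
$$

The argument of the floor has increments in $[0,1]$. So $P_0=0,\dots,P_m$ is a shortest path with $m/2$ steps east and $m/2$ steps north.

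Let $\vartheta$ be a point of $(2\pi/M)\mathbb Z^2$ nearest to $(\varphi(1)-H,\ \varphi(1)+H)/m$. Since $M\ge m^2$,

$$
|\vartheta|=O(1/m),\qquad\max_k|\vartheta\cdot P_k-\varphi(k/m)|=O(1/m). \tag{13}
$$

Each region $o$ sends the fraction $\beta/(\alpha m)$ of its admissions along $(o+P_0,\dots,o+P_m)$, and the rest along the one-region route $(o)$. This fraction is below one for large $M$. Each long route carries the flow $\beta g^*/m$, and each region occurs once in each position of a long route. Claims 1 and 2 follow.

**Step 2: the characteristic function.** Look for a mode with

$$
x_i=e^{\mathrm j\vartheta\cdot i},\qquad s=\frac{S}{m\tau},\qquad\operatorname{Re}S>0 .
$$

For $S$ in a compact subset of this half-plane and $M$ large, $a(s)\ne0$. By (7), the relative admission deviation at $i$ is $-K_Mx_i$, where

$$
K_M(S)=\frac{\tau}{\alpha\,a(s)}\sum_lb_l(s)e^{\mathrm j\vartheta\cdot l}.
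$$

Put $X_k=e^{\mathrm j\vartheta\cdot P_k}$. On the long route from $0$, recursion (4) gives the deviation of the flow entering $P_k$:

$$
q_k=-K_M(1+S/m)^{-k}-\frac{\sigma S}{m}\sum_{l=0}^{k-1}(1+S/m)^{l-k}X_l .
$$

The route from $i-P_k$ enters $i$ with deviation $q_k\bar X_kx_i$. Hence the second equation of (5) holds in all regions if and only if

$$
F_M(S):=\frac Sm+e+\alpha K_M-\frac\beta m\sum_{k=1}^mq_k\bar X_k=0 .
$$

By Lemma 1, it suffices to find a zero of $F_M$ with $\operatorname{Re}S>0$.

Let $X(t)=e^{\mathrm j\varphi(t)}$. By (13) and convergence of Riemann sums,

$$
F_M=e+K_M\big(\alpha+\beta I_1+o(1)\big)+\beta\sigma I_2+o(1), \tag{14}
$$

locally uniformly in $S$, where

$$
I_1=\int_0^1e^{-St}\bar X(t)\,dt,\qquad I_2=S\int_0^1\!\!\int_0^te^{-S(t-t')}X(t')\bar X(t)\,dt'\,dt .
$$

**Step 3: integral action and $\alpha<1/2$.** Here $a(0)=0\ne b(0)$. Thus $1/K_M\to0$ and $F_M/K_M\to\alpha+\beta I_1$.

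Take $\varphi(t)=\min(t/\varepsilon,\pi)$. As $\varepsilon\downarrow0$, the function $\alpha+\beta I_1$ converges locally uniformly to

$$
\alpha-\beta\,\frac{1-e^{-S}}{S}.
$$

This equals $\alpha-\beta<0$ at $S=0$ and tends to $\alpha>0$ as $S\to+\infty$, so it has a positive zero. Apply Hurwitz's theorem first to fix a small $\varepsilon$, and then as $M\to\infty$.

**Step 4: no integral action.** Now $K_M\to\kappa:=\tau b(0)/(\alpha a(0))$, a nonzero real number. Put

$$
c=\frac{e+\alpha\kappa}{\beta},\qquad\theta=2\pi\Big(1+\frac c\sigma\Big),\qquad S_0=-\frac{2\pi\mathrm j\,c}{\sigma},
$$

and choose $\varphi'(t)=\theta+\varepsilon\sin2\pi t$. By (14), $F_M\to-\beta\Phi(\cdot,\varepsilon)$, where

$$
\Phi(S,\varepsilon)=\int_0^1\psi\,dt-c,\qquad\psi'=-(S+\mathrm j\varphi')\psi-\sigma S,\qquad\psi(0)=-\kappa. \tag{15}
$$

Here $\psi(t)$ is the limit of $q_k\bar X_k$ as $k/m\to t$. The function $\Phi$ is entire in $(S,\varepsilon)$.

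At $(S_0,0)$ the differential equation reads $\psi'=-2\pi\mathrm j(\psi-c)$. Its solution is $\psi_0=c-(c+\kappa)e^{-2\pi\mathrm jt}$, so $\Phi(S_0,0)=0$.

Adding a forcing term $F(t)$ to this equation changes $\int_0^1\psi$ by

$$
\frac1{2\pi\mathrm j}\int_0^1(1-e^{2\pi\mathrm jt})F(t)\,dt .
$$

The derivatives in $S$ and $\varepsilon$ correspond to $F=-(\psi_0+\sigma)$ and $F=-\mathrm j\psi_0\sin2\pi t$. Since

$$
(1-e^{2\pi\mathrm jt})\psi_0=(2c+\kappa)(1-\cos2\pi t)+\mathrm j\kappa\sin2\pi t,
$$

we obtain

$$
\partial_S\Phi(S_0,0)=\frac{\mathrm j(2c+\kappa+\sigma)}{2\pi},\qquad\partial_\varepsilon\Phi(S_0,0)=-\frac{\mathrm j\kappa}{4\pi}\ne0. \tag{16}
$$

Next, $\Phi(\cdot,0)$ is not identically zero. With $\zeta=S+\mathrm j\theta$,

$$
\Phi(S,0)=-c-\frac{\sigma S}\zeta+\Big(\frac{\sigma S}\zeta-\kappa\Big)\frac{1-e^{-\zeta}}\zeta .
$$

If this vanished identically, letting $S\to+\infty$ would give $c=-\sigma$. Then $\theta=0$, and the formula would give $\kappa=\sigma$. But then $0=\beta(c+\kappa)=e+\kappa=e+\sigma=1$, a contradiction.

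By (16) and the implicit function theorem, the zeros of $\Phi$ near $(S_0,0)$ form the graph $\varepsilon=\mathcal E(S)$ of an analytic function. By the previous paragraph it is not constant. Let $\nu\ge1$ be the order of its zero at $S_0$. Near $S_0$, the set where $\mathcal E$ is real consists of $\nu$ analytic arcs through $S_0$ with distinct tangents.

If $\nu=1$, the tangent is horizontal, because $\mathcal E'(S_0)=2(2c+\kappa+\sigma)/\kappa$ is real. If $\nu\ge2$, at most one tangent is vertical. In both cases some arc crosses the imaginary axis at $S_0$.

Choose $S_1$ on that arc with $\operatorname{Re}S_1>0$, and fix the real number $\varepsilon=\mathcal E(S_1)$. Then $S_1$ is an isolated zero of $\Phi(\cdot,\varepsilon)$. Hurwitz's theorem gives the required zero of $F_M$ for all large $M$. ∎

## Appendix B: Proof of Theorem 2

Suppose that the closed-loop Jacobian has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. For an eigenvector, write $Q_i=\delta u_i/u_i^*$ and $Q=\max_i|Q_i|$. From (9), $s\,\delta u_i=-\eta_i(s+v_i)\delta n_i$, that is,

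$$
\tau_ix_i=-\frac{\alpha_is}{\eta_i(s+v_i)}\,Q_i . \tag{17}
$$

If $Q=0$, then (17), (4) and (9) make the eigenvector zero. Hence $Q>0$.

Fix a region, drop its index, and put $\lambda=s\tau$. Assumption 1 gives $\tau v\ge1$ and $\sigma\le2\tau v$. Moreover,

$$
|\lambda|^2\le|1+\lambda|^2-1\le2|1+\lambda|\,(|1+\lambda|-1).
$$

Since $\eta\ge4v$ and $|\lambda+\tau v|\ge|1+\lambda|$, equation (17) yields

$$
|\lambda\sigma x|\le\frac{2v}\eta\,\frac{|\lambda|^2}{|\lambda+\tau v|}\,Q\le(|1+\lambda|-1)\,Q .
$$

Induction along each route, using (4), now gives $|q_{r,k}|\le Q$ for all $r,k$.

Take a region with $|Q_i|=Q$. In the second equation of (5), the routes starting there contribute $\alpha Q_i$. The others contribute at most $(1-\alpha)Q$ in modulus. With (17),

$$
\alpha\,\Big|1+\frac{s(s+g')}{\eta(s+v)}\Big|\le1-\alpha .
$$

On the other hand,

$$
\operatorname{Re}\frac{s(s+g')}{s+v}=\operatorname{Re}s-(v-g')\operatorname{Re}\frac s{s+v}\ge-2v .
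$$

Therefore $(2\alpha-1)\eta\le2\alpha v$, which contradicts (9). ∎

## Appendix C: Proof of Theorem 3

With constant admissions, system (3) is exponentially stable by Theorem 4, whose proof does not use the present theorem.

**Part 1.** Give (3) the inputs $U_o=\delta u_o/\sqrt{u_o^*}$ and the outputs $Y_i=\sqrt{g_i^*}\,e_ix_i$. By (10), the controllers map $Y$ to $U$ with gain at most $\gamma$. A loop of two stable linear systems is stable when the product of their $H_\infty$ norms is below one. It thus suffices to prove, for $s=\mathrm j\omega$ with $\omega\ge0$, the Euclidean bound

$$
\|Y\|\le(m/4+\sqrt m)\,\|U\|. \tag{18}
$$

Write $x_i=|x_i|\nu_i$ with $|\nu_i|=1$. For $i=r_k$, write $q_{r,k}=(\xi_{r,k}+\mathrm j\zeta_{r,k})\nu_i$ with $\xi,\zeta$ real. By (5), $\langle\xi\rangle_i=e_i|x_i|$ and $\langle\zeta\rangle_i=0$. Jensen's inequality gives

$$
\|Y\|^2\le\sum_rf_r\sum_k\xi_{r,k}^2. \tag{19}
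$$

Put $\mu_i=\omega\tau_i\sigma_i|x_i|$ and

$$
\Delta_{r,k}=q_{r,k}-q_{r,k-1}=-\mathrm j\omega\tau_i(q_{r,k}+\sigma_ix_i).
$$

Then

$$
\operatorname{Re}(\bar q_{r,k}\Delta_{r,k})=-\mu_i\zeta_{r,k},\qquad|q_{r,k-1}|^2=|q_{r,k}|^2+2\mu_i\zeta_{r,k}+|\Delta_{r,k}|^2. \tag{20}
$$

Define $E_r^2=|q_{r,m_r}|^2+\sum_k|\Delta_{r,k}|^2$ and $T_r^2=\sum_k\mu_{r_k}^2$. Sum the second identity in (20) with weights $f_r$. The middle terms cancel within each region. Also $\mu_i\le\omega\tau_i|x_i|=|\langle\Delta\rangle_i|$, because $\sigma_i\le1$. Hence

$$
\sum_rf_rT_r^2\le\sum_rf_rE_r^2=\sum_rf_r|q_{r,0}|^2=\|U\|^2. \tag{21}
$$

Fix a route and drop its index. Let $c_k=|\zeta_k|/|q_k|$, with $c_k=0$ if $q_k=0$, and let $C=\sum_kc_k^2$. From (20),

$$
|q_k|\le|q_{k-1}|+c_k\mu_{r_k},\qquad|q_{k-1}|\le\sqrt{(|q_k|+c_k\mu_{r_k})^2+|\Delta_k|^2}.
$$

Let $R=\max_{k\ge1}|q_k|$ be attained at $k=l$. Iterate the first inequality from the start of the route. Iterate the second from its end, using $\sqrt{(a+b)^2+d^2}\le a+\sqrt{b^2+d^2}$ for $a,b\ge0$. This gives

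$$
R\le|q_0|+\sum_{k\le l}c_k\mu_{r_k},\qquad R\le E+\sum_{k>l}c_k\mu_{r_k}.
$$

By Cauchy–Schwarz, $2R\le|q_0|+E+\sqrt C\,T$. Furthermore,

$$
\sum_k\xi_k^2=\sum_k(1-c_k^2)|q_k|^2\le(m-C)R^2 .
$$

Since $\sqrt{C(m-C)}\le m/2$,

$$
\Big(\sum_k\xi_k^2\Big)^{1/2}\le\frac{\sqrt m}2\,(|q_0|+E)+\frac m4\,T .
$$

Minkowski's inequality over the routes, with (19) and (21), proves (18).

**Part 2.** Let

$$
p=\lfloor m/4\rfloor,\qquad h=\lfloor\sqrt{m/2}\rfloor,\qquad\ell=m-1-2p-h .
$$

Take $\mathbb Z_M^2$ with $M\ge2m$ divisible by four. The origins are the regions in even rows. Each has one route, of unit flow, which moves only north and east. After its origin, the route visits $p$ regions of the next row, $\ell$ regions of the row after that, and $p+h$ regions of the third row. It is a shortest path with $m$ regions.

Even rows have $g^*=\ell+1$ and $\alpha=1/(\ell+1)$. Odd rows have $g^*=2p+h$. Choose $\tau=1$ everywhere, $e=1$ in even rows, and $e=\varepsilon^2$ in odd rows. Triangular and parabolic MFDs, respectively, realize these values.

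For real $s>0$, apply the input $q_{r,0}=1$ in rows $0\bmod4$ and $q_{r,0}=-1$ in rows $2\bmod4$. The solution of (4)–(5) is unique, because (3) is stable. It is therefore real, constant along rows, and changes sign under a shift by two rows. Let $\Lambda(s)$ be the value of $x$ in row 2. It is continuous and tends to zero as $s\to\infty$.

Let $\Delta$ be the value of $-s\sigma x$ in row 1. On a route from row 0, the quantity $(1+s)q_k-q_{k-1}$ equals $\Delta$ in row 1, $-\Delta$ in row 3, and $0$ in rows 0 and 2. By symmetry, the first equation of (5) in row 1 reads

$$
\sum_{\text{row }1}q_k-\sum_{\text{row }3}q_k=-\frac{(2p+h)\,\varepsilon^2}{s(1-\varepsilon^2)}\,\Delta .
$$

Set $s=\varepsilon$ and let $\varepsilon\downarrow0$. The coefficients of this linear equation for $\Delta$ converge to those of

$$
\sum_{l=1}^p(1+l\Delta)-\sum_{l=1}^{p+h}(1+p\Delta-l\Delta)=\frac{h^2+2p+h}2\,\Delta-h=0 .
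$$

Consequently,

$$
\Lambda(\varepsilon)\to\frac{\ell R-1}{\ell+1},\qquad R=1+\frac{2ph}{h^2+2p+h}=\sqrt{m/8}\,\big(1+O(m^{-1/2})\big).
$$

The proportional scheme with equality in (10) is $q_{r,0}=-\gamma\sqrt{\ell+1}\,x_{r_1}$. Thus $s$ is a closed-loop eigenvalue whenever $\gamma\sqrt{\ell+1}\,\Lambda(s)=1$. For small $\varepsilon$, the intermediate value theorem gives such an $s>\varepsilon$ as soon as

$$
\gamma>\frac{\sqrt{\ell+1}}{\ell R-1}=\frac4m+O(m^{-3/2}).\qquad∎
$$

## Appendix D: Proof of Theorem 4

**Exponential stability.** Put $\kappa_o=-\phi_o'(N_o^*)/u_o^*\ge0$, so that $q_{r,0}=-\kappa_{r_1}\delta N_{r_1}$. By (3),

$$
W:=\sum_{r,k}\tau_{r_k}f_r\,\bar d_{r,k}(q_{r,k}-q_{r,0})=\sum_in_i^*\big(\langle|d-x_i|^2\rangle_i+e_i|x_i|^2\big)+\sum_o\kappa_o|\delta N_o|^2. \tag{22}
$$

In both parts of the theorem, every term on the right is nonnegative. For an eigenvector with eigenvalue $s$, we have $s\tau_{r_k}d_{r,k}=q_{r,k-1}-q_{r,k}$. Summation along the routes gives

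$$
2W\operatorname{Re}s=-\sum_rf_r\Big(\sum_k|q_{r,k}-q_{r,k-1}|^2+|q_{r,m_r}-q_{r,0}|^2\Big).
$$

If $\operatorname{Re}s\ge0$, then $q_{r,k}=q_{r,0}$ for all $r,k$, and the first expression in (22) gives $W=0$. The second expression then gives $d_{r,k}=x_{r_k}$, and $x_i=0$ wherever $g_i'>0$. In part 1 this makes the eigenvector zero, a contradiction.

In part 2 we also obtain, for every origin,

$$
0=\delta N_o=u_o^*\sum_{i\in\mathcal C}D_{io}\tau_ix_i .
$$

If the rows are independent, the eigenvector is again zero.

**Dependent rows.** Let $\lambda\ne0$ be supported on $\mathcal C$ with $\lambda^TD=0$. Define

$$
J=\sum_{r,k}\Big(\sum_{l\ge k}\lambda_{r_l}\Big)\delta n_{r,k}.
$$

This functional is nonzero, since every region lies on a route. Along the linearization, for any input,

$$
\dot J=\lambda^TD\,\delta u-\sum_i\lambda_ig_i'\,\delta n_i=0 .
$$

So every closed-loop Jacobian is singular.

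**Region of attraction.** Let the equilibrium be uncongested. On $\Omega$, concavity shows that $g_i(n_i)-g_i^*$ has the sign of $n_i-n_i^*$. The first sum in (11) is a positive combination of relative entropies, and each remaining term is nonnegative.

Differentiation gives $\partial V/\partial n_{r,k}=\log(h_{r,k}/h_{r,0})$. With the convention $h_{r,m_r+1}=h_{r,0}$,

$$
\dot V=\sum_r\sum_{k=0}^{m_r}h_{r,k}\log\frac{h_{r,k+1}}{h_{r,k}}\le\sum_r\sum_{k=0}^{m_r}(h_{r,k+1}-h_{r,k})=0 .
$$

Equality holds exactly when the flows are constant along each route. These points are the equilibria, and they satisfy $\nabla V=0$.

For $n\in\Omega$,

$$
\begin{aligned}
\nabla V\cdot(n-n^*)={}&\sum_{r,k}\Big(n_{r,k}\log\frac{\pi_{r,k}}{\pi_{r,k}^*}+n_{r,k}^*\log\frac{\pi_{r,k}^*}{\pi_{r,k}}\Big)\\
&+\sum_i(n_i-n_i^*)\log\frac{g_i(n_i)}{g_i^*}-\sum_o(N_o-N_o^*)\log\frac{\phi_o(N_o)}{u_o^*}.
\end{aligned}
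$$

All three contributions are nonnegative, and the first two vanish together only at $n^*$. Thus $n^*$ is the only equilibrium in $\Omega$.

Finally, let a solution start in $\Omega$ with $V<B$. Since $V$ does not increase, each $n_i$ stays a positive distance below $\hat n_i$. On $\Omega$ we have $g_i^*/\hat n_i\le g_i(n_i)/n_i\le v_i$, and the admissions are bounded below by a positive constant. Induction along each route in (1) gives $\inf_tn_{r,k}(t)>0$. The solution therefore stays in a compact subset of $\Omega$, and LaSalle's principle [17] gives convergence to $n^*$. ∎

## Appendix E: Proof of Proposition 1

For real $s>0$, solve (4) along the routes and substitute into the second equation of (5), multiplied by $g_i^*$. The result is $H(s)\delta n=0$, where

$$
H(s)=\operatorname{diag}(s+g_i')+D(s)\operatorname{diag}(G_i(s))+R(s).
$$

The real matrices $D(s)$ and $R(s)$ are continuous and bounded on $[0,\infty)$, with $D(0)=D$ and $R(0)=0$. Hence $\det H(s)>0$ for large $s$.

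For the routes (12), $D=\mathbf 1\mathbf 1^T-\Pi$, where $\Pi$ exchanges $1$ with $4$ and $2$ with $3$. This symmetric matrix has eigenvalues $3,1,1,-1$. As $s\downarrow0$,

$$
H(s)\operatorname{diag}(1/G_i(s))\to D+\operatorname{diag}\big(g_i'/G_i(0^+)\big).
$$

The diagonal term has norm below one, so it changes the sign of no eigenvalue. The limit therefore has negative determinant. Since $G_i(s)>0$ for small $s>0$, we get $\det H(s)<0$ there.

By continuity, $H(s)$ is singular at some $s>0$. This $s$ is not an eigenvalue of any $A_i$, so Lemma 1 gives a closed-loop eigenvector with eigenvalue $s$. ∎
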